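# Real zeros and the Gram matrices of binary forms: a sixty degree law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gram matrix of a binary form splits into irreducible components under $SL(2)$. Given a nonnegative binary form $p$, we ask how many leading components a positive semidefinite Gram matrix of $(x_1^2+x_2^2)^Np$ must use when $N$ is large. The answer is one more than the largest number of real zeros of $p$, counted with half their multiplicities, that lie within sixty degrees of a common direction. This is exact unless two zeros are precisely sixty degrees apart, in which case we obtain upper and lower bounds. The angle comes from the theory of incomplete polynomials.

## 1 Introduction

A nonnegative binary form $P$ of degree $2d$ usually has many positive semidefinite (psd) Gram matrices. Write $V_n$ for the real binary forms of degree $n$. Under $SL(2)$, the symmetric matrices of size $d+1$ decompose as $V_{2d}\oplus V_{2d-4}\oplus V_{2d-8}\oplus\cdots$. The first component of a Gram matrix is $P$ itself, and the others are ours to choose. Let $\kappa(P)$ be the least $m$ such that $P$ has a psd Gram matrix supported on the first $m$ components.

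The forms with $\kappa(P)=1$ are the sums of even powers of linear forms [12]. Put $|x|^2=x_1^2+x_2^2$. A theorem of Reznick [13] gives $\kappa(|x|^{2N}p)=1$ for large $N$ when $p$ is strictly positive. Harris [4] introduced the study of the other components. He proved that $\kappa(q_1q_2)\le s+1$ if $q_1$ is a sum of even powers and $q_2\ge0$ has degree $2s$ (see Remark 1 about this count). Together these results give $\kappa(|x|^{2N}p)\le r+1$ for large $N$ if $p$ has $2r$ real zeros with multiplicity. We know of no better bound in the literature, and of no lower bound that reflects the number or position of the zeros.

Related work measures certificates in other ways, for instance by rank [3, 15] or by degree [1]. The first component underlies the eigenvalue hierarchy of [9]. Over $\mathbb C$, the trailing components are the quadratic equations of the osculating varieties of the rational normal curve [10]. The cones $\{\kappa\le m\}$ are examples of Reznick's blenders [11].

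We ask what the real zeros actually cost. One double zero forces one extra component, and one might expect the costs of several zeros either to add up or not to interact. Neither is true. Our result is roughly as follows.

> For large $N$, the number $\kappa(|x|^{2N}p)-1$ is the largest number of double zeros of $p$ that lie within $60^\circ$ of a single direction.

Thus the answer depends on the angles between the zeros, and it can be as small as $\lceil 2r/3\rceil$. Section 2 sets up notation. Section 3 develops the estimates in which the angle $60^\circ$ appears. Section 4 states and proves the theorem.

## 2 Preliminaries

The letters $C,c$ denote positive constants that may change from line to line. They may depend on fixed data, such as $p$, an arc or an order of differentiation, but not on the degree. Estimates are asserted for all sufficiently large degrees.

### 2.1 Forms on the circle

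We identify an angle $\theta$ with $(\cos\theta,\sin\theta)$ and a form with its restriction to the unit circle. Then $V_n$ consists of the real trigonometric polynomials with frequencies $-n,-n+2,\dots,n$. Directions are points of $\mathbb P=\mathbb R/\pi\mathbb Z$, and we fix a representing angle for each.

We write $\|f\|$ for the maximum of $|f|$, and $\|f\|_I$ for its maximum on a closed arc $I$. For $f\in V_n$ and a fixed arc $I$,

$$\|f'\|\le n\|f\|,\qquad \|f'\|_I\le Cn^2\|f\|_I,\qquad \|f\|_I^2\le Cn^2\int_I f^2. \tag{1}$$

The first two inequalities are those of Bernstein and Videnskii [2, §5.1], and the third follows from the second.

For $x\in\mathbb R^2$ let $\ell_x(u)=x\cdot u$. Thus $\ell_a(\theta)=\cos(\theta-a)$, and $|\ell_a(\theta)|>1/2$ means that $\theta$ and $a$ are at distance less than $\pi/3$ in $\mathbb P$. Let $D_a:V_n\to V_{n-1}$ be $1/n$ times the derivative in the direction $a+\pi/2$. Its kernel is spanned by $\ell_a^n$, and on the circle

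$$D_af=\sin(\theta-a)f+\tfrac1n\cos(\theta-a)f'. \tag{2}$$

For a finite multiset $A\subset\mathbb P$, put $D_A=\prod_{a\in A}D_a$ and $g_A=\prod_{a\in A}\sin(\theta-a)\in V_{|A|}$. Then

$$D_A\ell_x^n=g_A(x)\,\ell_x^{\,n-|A|}. \tag{3}$$

Integration along chords of the unit disc shows that

$$\text{every }h\in V_{n-|A|}\text{ equals }D_Af\text{ for some }f\in V_n\text{ with }\|f\|\le n^{|A|}\|h\|. \tag{4}$$

We call a differential operator *small* if it has the form $\sum_{l\ge0} d^{-\max(l,1)}b_l\,\partial^l$, where the order is bounded and each derivative of each $b_l$ is bounded uniformly in $d$. The formal adjoint of a small operator is small.

### 2.2 Biforms

An element $\Phi\in V_m\otimes V_n$ is a biform $\Phi(u,v)$, or a function $\Phi(\theta,\phi)$ of two angles. We write $\Phi^T$ for the biform with the two arguments swapped. Define

$$\Phi^{[j]}(\sigma)=\partial_t^j\,\Phi(\sigma+t,\sigma-t)\big|_{t=0}\in V_{m+n},\qquad \|\Phi\|_{J,I}=\max_{j\le J}\|\Phi^{[j]}\|_I,$$

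and omit $I$ when $I=\mathbb P$. Let $\delta=u_1v_2-u_2v_1=\sin(\phi-\theta)$. The seminorm $\|\Phi\|_J$ vanishes exactly when $\delta^{J+1}$ divides $\Phi$. For $m,n\le d$, formulas (1) and (2) give

$$\|(D_A\otimes D_{A'})\Phi\|_J\le d^C\|\Phi\|_{J+|A|+|A'|}. \tag{5}$$

Let $G:V_{2d}\to V_d\otimes V_d$ be the canonical Gram map [4], that is, the linear map with $G[\ell_x^{2d}]=\ell_x^d\otimes\ell_x^d$. The restriction of $(D_A\otimes D_{A'})G[h]$ to $u=v$ is $D_AD_{A'}h$, as (3) shows on powers. This controls the partial derivatives of $G[h]$ on the diagonal, so

$$\|G[h]\|_J\le d^C\|h\|. \tag{6}$$

### 2.3 Gram matrices as functionals

Let $x^{[d]}$ be the vector of monomials of degree $d$. A symmetric matrix $Q$ corresponds to a symmetric linear functional $\Lambda$ on $V_d\otimes V_d$ through

$$\Lambda(\ell_x^d\otimes\ell_y^d)=(x^{[d]})^TQ\,y^{[d]}=:K(x,y).$$

The matrix $Q$ is psd exactly when $\Lambda(f\otimes f)\ge0$ for all $f$. We say that $\Lambda$ *represents* the form $K(x,x)$.

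The matrix transvectant $\mathcal T$ of [4] acts on $K$ as a nonzero multiple of $\Omega^2$, where $\Omega=\partial_{x_1}\partial_{y_2}-\partial_{x_2}\partial_{y_1}$. The matrix $Q$ is supported on the first $k+1$ components exactly when $\mathcal T^{k+1}Q=0$. Finally, let

$$\mathcal N_A=\ker(D_A\otimes D_A)\subset V_d\otimes V_d.$$

**Lemma 1.**

1. $\mathcal T^{k+1}Q=0$ if and only if $\Lambda(\Phi)=0$ whenever $\|\Phi\|_{2k}=0$.
2. If $\Lambda$ vanishes on $\mathcal N_A$, then $g_A^2$ divides the form it represents. The converse holds if $Q$ is psd.

*Proof.* We have $\Omega(\ell_x^d\otimes\ell_y^d)=d^2\delta\cdot(\ell_x^{d-1}\otimes\ell_y^{d-1})$. So $\Omega^{2k+2}K=0$ if and only if $\Lambda$ kills all multiples of $\delta^{2k+2}$. If $\Phi=\delta^{2k+1}\Phi_1$, then $\Phi+\Phi^T=\delta^{2k+1}(\Phi_1-\Phi_1^T)$ is such a multiple. Since $\Lambda$ is symmetric, this proves the first statement.

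By (3), $\Lambda$ factors through $D_A\otimes D_A$ if and only if $g_A(x)g_A(y)$ divides $K$. If $K=\sum f_i(x)f_i(y)$ and $g_A^2$ divides $\sum f_i^2$, then $g_A$ divides each $f_i$, because its roots are real. This proves the second statement. ∎

## 3 Incomplete forms

A zero at $a$ forces a psd functional to kill every $\ell_a^d\otimes h$. We therefore need to understand the products $\ell_a^dh$ with $h\in V_d$. They are negligible beyond $60^\circ$ from $a$, and nearly arbitrary within that range.

### 3.1 Decay beyond sixty degrees

We use the following theorem of Lorentz [7]; see also [8, Ch. 3].

> Let $0<\vartheta<1$ and $0<\gamma<\vartheta^2$. There is $c>0$ such that, for large $m$, every polynomial $R(y)=\sum_{\vartheta m\le j\le m}c_jy^j$ satisfies $\max_{[0,\gamma]}|R|\le e^{-cm}\max_{[0,1]}|R|$.

**Lemma 2.** Fix $i\in\mathbb Z$ and $0<\beta<1/2$. If $f=\ell_a^{n-i}h$ with $h\in V_n$, then $|f(\theta)|\le e^{-cn}\|f\|$ wherever $|\ell_a(\theta)|\le\beta$.

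*Proof.* The function $f(a+t)^2+f(a-t)^2$ is a polynomial in $y=\cos^2t$ of degree at most $2n-i$, divisible by $y^{n-i}$. Apply Lorentz's theorem with $\beta<\vartheta<1/2$. ∎

For $h\in V_n$ put $|h|_a=\|\ell_a^nh\|$. By Lemma 2, $|\ell_a^{n-i}h|$ attains its maximum where $|\ell_a|\ge1/3$. Hence, for fixed $i$,

$$3^{-|i|}|h|_a\le\|\ell_a^{n-i}h\|\le3^{|i|}|h|_a,\qquad |h'|_a\le Cn|h|_a. \tag{7}$$

The last inequality uses (1) and the identity $\ell_a^{n+1}h'=\ell_a(\ell_a^nh)'-n\ell_a'\ell_a^nh$.

**Lemma 3.** Let $a,b\in\mathbb P$ be at distance $\gamma<\pi/3$, possibly $0$. Every $h\in V_{n-1}$ equals $D_bf$ for some $f\in V_n$ with $|f|_a\le2n|h|_a$.

*Proof.* Represent $a,b$ by unit vectors at angle $\gamma$. By homogeneity, $|f|_a$ is the maximum of $|f|$ on the disc $\Delta$ with diameter $[0,a]$, and likewise for $h$. The extreme values of $\ell_b$ on $\Delta$ occur at $z_\pm=(a\pm b)/2$. So every chord of $\Delta$ perpendicular to $b$ meets $[0,z_+]\cup[0,z_-]$.

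Choose $f$ with $D_bf=h$, and add a multiple of $\ell_b^n$ to make $f(z_+)=0$. Integrating along the chords gives

$$|f|_a\le|f(z_-)|+n|h|_a.$$

The point $z_-$ lies on the boundary of $\Delta$. Therefore $f(z_-)=(\ell_a^nf)(\theta)$ for an angle $\theta$ with $\ell_a(\theta)=|z_-|=\sin(\gamma/2)<1/2$. Lemma 2 gives $|f(z_-)|\le\frac12|f|_a$. ∎

The next lemma extends Lemma 2 to biforms and to several zeros at once. The difficulty is to exclude exponentially large cancellation between the terms belonging to different zeros.

**Lemma 4.** Let $I$ be a closed arc, and let $F$ be a finite multiset with $|\ell_a|<1/2$ on $I$ for every $a\in F$. Fix $J$. If $\Psi\in V_n\otimes V_n$ and $(D_F\otimes D_F)\Psi=0$, then

$$\|\Psi\|_{J,I}\le e^{-cn}\|\Psi\|_{2|F|}.$$

*Proof.* For $\theta\in I$, every point of $F$ is at distance less than $\pi/6$ from $\theta+\pi/2$. So Lemma 3 applies to any two points of $F$.

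Call a biform *elementary* if it, or its transpose, is $(\ell_a^{m-i}q)\otimes h$. Here $a\in F$, $q\in V_i$ with $i$ bounded, and both $m$ and $\deg h$ are $n+O(1)$. Define its *size* to be $\|q\|\,|h|_a$.

By (7) and Lemma 2, the restriction of an elementary biform to the diagonal is at most $C$ times its size everywhere, and at most $e^{-cn}$ times its size on $I$. Differentiating in either angle gives another elementary biform, and by (7) multiplies the size by at most $Cn$. It therefore suffices to prove the following claim.

*Let $X,Y\subseteq F$, and let $\Psi\in V_m\otimes V_{m'}$ with $m,m'=n+O(1)$. If $(D_X\otimes D_Y)\Psi=0$, then $\Psi$ is a sum of boundedly many elementary biforms of size at most $n^C\|\Psi\|_{|X|+|Y|}$.*

We use induction on $|X|+|Y|$. If both multisets are empty, then $\Psi=0$. Otherwise we may assume that there is some $b\in X$. By induction and (5), $(D_b\otimes1)\Psi$ is a sum of elementary biforms of the required size.

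Each summand has a preimage under $D_b\otimes 1$ that is a bounded sum of elementary biforms, with sizes larger by a factor of at most $n^C$:

- For a summand $h\otimes(\ell_a^{\,l}q)$, use Lemma 3.
- For a summand $(\ell_a^{\,l}q)\otimes h$ with $a=b$, integrate $q$.
- For a summand $(\ell_a^{\,l}q)\otimes h$ with $a\ne b$, expand $q$ in $\ell_a$ and $\ell_b$, and integrate the powers of $\ell_a$.

Let $\widetilde\Psi$ be the sum of these preimages. Then $D_b\otimes1$ kills $\Psi-\widetilde\Psi$, so $\Psi-\widetilde\Psi=\ell_b^m\otimes h$ for some $h$. This biform is elementary, and by (7) its size is at most $C(\|\Psi\|_0+\|\widetilde\Psi\|_0)$. The claim follows. ∎

### 3.2 Approximation within sixty degrees

Saff and Varga [14] and von Golitschek [5] proved that the range in Lorentz's theorem is sharp. We need a version with a rate, which we derive by von Golitschek's device of approximating a single power. Call a family $w=w_d$ of smooth functions on $\mathbb P$ *admissible on $I$* if it is supported in $I$ and $\|w^{(j)}\|=O(d^{j/2})$ for every $j\ge0$.

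**Lemma 5.** Let $|\ell_a|>1/2$ on the closed arc $I$, and let $w$ be admissible on $I$. For fixed $i,J,M\ge0$ there is $h\in V_{d-i}$ such that $\ell_a^{d-i}h-w$ and its first $J$ derivatives are uniformly $O(d^{-M})$.

*Proof.* Put $n=d-i$, $n_1=\lfloor n^{3/4}\rfloor$ and $\lambda=L\log d$, where $L$ is a large constant. Let $j$ range over the integers in $[n/2,\,n-n_1]$. By Müntz's formula [2, §4.2], the distance in $L^2[0,1]$ from $y^{\lambda-1}$ to the span of the $y^{\lambda-1+j}$ is

$$\frac1{\sqrt{2\lambda-1}}\prod_j\frac{j}{j+2\lambda-1}\le C4^{-\lambda}.$$

The inequality holds because $\sum_j1/j=\log2+O(n^{-1/4})$. Integrating from $0$ to $y$, we obtain a polynomial $R$ in the span of the $y^j$ with

$$|1-R(y)|\le C\lambda(4y)^{-\lambda}\qquad(0<y\le1).$$

Let $\rho=R(\ell_a^2)$, which lies in $\ell_a^nV_{n-2n_1}\subset\ell_a^nV_n$. For large $L$ we have $\|1-\rho\|_I=O(d^{-M-J})$. Also $|\rho|\le d^C$ where $|\ell_a|\ge1/3$, and hence everywhere by Lemma 2.

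Let $\widetilde w\in V_{2n_1}$ be the Fourier truncation of $w$. By admissibility, $w-\widetilde w$ and each of its derivatives decay faster than any power of $d$. Therefore

$$\rho\widetilde w-\widetilde w=(\rho-1)w+(\rho-1)(\widetilde w-w)=O(d^{-M-J}).$$

The left side lies in $V_{2n}$, so (1) bounds its derivatives. Since $\rho\widetilde w\in\ell_a^nV_n$, the lemma follows. ∎

## 4 The number of components

Fix a nonzero nonnegative form $p\in V_{2s}$. Write $p=g_Z^2\,p_+$, where $p_+$ is strictly positive. The multiset $Z\subset\mathbb P$ lists the real zeros of $p$ with half their multiplicities. Put $r=|Z|$ and

$$\nu=\max_{\theta\in\mathbb P}\#\{a\in Z:\operatorname{dist}(a,\theta)<\pi/3\},\qquad \bar\nu=\max_{\theta\in\mathbb P}\#\{a\in Z:\operatorname{dist}(a,\theta)\le\pi/3\}.$$

**Theorem 1.** For all sufficiently large $N$,

$$\nu+1\le\kappa(|x|^{2N}p)\le\bar\nu+1.$$

If no two real zeros of $p$ are at distance exactly $\pi/3$, the two bounds are equal.

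Averaging over $\theta$ gives $\nu\ge2r/3$. For $r$ equally spaced points, $\bar\nu=\lfloor2r/3\rfloor+1$. This yields the following consequence.

**Corollary 1.** For large $N$ we have $\lceil2r/3\rceil+1\le\kappa(|x|^{2N}p)\le r+1$. The upper bound is attained when the zeros lie in an open arc of length $2\pi/3$. The lower bound is attained by $p=(\operatorname{Re}(x_1+ix_2)^r)^2$ whenever $3\nmid r$.

We prove the two bounds of the theorem in turn.

### 4.1 The lower bound

We first show that positivity bounds a functional polynomially. The proof uses the fact that matrices with few components are polynomial along their diagonals; compare the Hahn polynomial descriptions in [6, 10].

**Lemma 6.** Fix $k$. If $Q$ is a psd Gram matrix of $P\in V_{2d}$ with $\mathcal T^{k+1}Q=0$, then

$$|\Lambda(\Phi)|\le d^C\|P\|\max_{j\le k}\|\Phi^{[2j]}\|\qquad(\Phi\in V_d\otimes V_d).$$

*Proof.* Extend $\Lambda$ complex linearly, and put $H_{mm'}=\Lambda(e^{im\theta-im'\phi})$ for $m,m'\in\{-d,-d+2,\dots,d\}$. This matrix is Hermitian and psd. Since $\Lambda$ kills multiples of $\delta^{2k+1}$, the differences of order $2k+1$ along each diagonal of $H$ vanish. Hence $H_{mm'}=R_{m-m'}(m+m')$, where the interpolating polynomials $R_\mu$ have degree at most $2k$.

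The mean of $P$ on the circle is

$$4^{-d}\sum_m\binom{d}{(d+m)/2}^2H_{mm}.$$

The weights with $|m|\le2k+1$ are at least $c/d$, so the corresponding entries $H_{mm}$ are at most $Cd\|P\|$. Interpolation then bounds every $H_{mm}$ by $d^C\|P\|$. Positivity gives the same bound for all entries of $H$, and interpolation gives such a bound for the coefficients of every $R_\mu$.

Now $e^{im\theta-im'\phi}=e^{i(m-m')\sigma}e^{i(m+m')t}$. So $\Lambda(\Phi)$ is the sum over $\mu$ of the $\mu$th Fourier coefficient of $R_\mu(-i\partial_t)\Phi|_{t=0}$. Thus $|\Lambda(\Phi)|\le d^C\|P\|\,\|\Phi\|_{2k}$. Replacing $\Phi$ by $(\Phi+\Phi^T)/2$ removes the derivatives of odd order. ∎

The next statement says that, with only $k+1$ components, any $k+1$ zeros make a form almost vanish at a general point within sixty degrees of all of them. It needs no assumption on harmonic support.

**Proposition 1.** Let $W\subset\mathbb P$ be a multiset of size $k+1$. Let $b$ be a point whose distances to the distinct points of $W$ are distinct and lie in $(0,\pi/3)$. If $P\in V_{2d}$ is divisible by $g_W^2$ and $\kappa(P)\le k+1$, then $P(b)\le C_Md^{-M}\|P\|$ for every $M$.

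*Proof.* Let $\Lambda$ be a psd functional with $k+1$ components that represents $P$. It vanishes on $\mathcal N_W$ by Lemma 1. We will imitate $\Phi_0=\ell_b^d\otimes\ell_b^d$ by an element of $\mathcal N_W$.

Let $m_a$ be the multiplicity of $a$ in $W$. For each of the $k+1$ pairs $(a,i)$ with $0\le i<m_a$, and for $h\in V_{d-i}$, consider

$$\Phi_{a,i}=d^i\delta^i\cdot(\ell_a^{d-i}\otimes h).$$

This biform is killed by $D_a^{m_a}\otimes1$, so it lies in $\mathcal N_W$. Put $f=\ell_a^{d-i}h$, $\xi_a=\tan(\sigma-a)$ and $t=-\tau/(2d)$. Where $|\ell_a(\sigma)|\ge1/3$,

$$\Phi_{a,i}(\sigma+t,\sigma-t)=\Big(d\sin\frac\tau d\Big)^i\Big(\frac{\ell_a(\sigma+t)}{\ell_a(\sigma-t)}\Big)^{d-i}f(\sigma-t)=\big(\tau^ie^{\tau\xi_a}+O(d^{-1})\big)\,f\Big(\sigma+\frac{\tau}{2d}\Big).$$

For bounded $\tau$, the error term remains $O(d^{-1})$ after any fixed number of differentiations in $\sigma$ and $\tau$. Hence on this region, for $0\le j\le k$,

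$$(2d)^{-2j}\Phi_{a,i}^{[2j]}=(B_{j,(a,i)}+\mathcal R_{j,(a,i)})f,\qquad B_{j,(a,i)}=\partial_\xi^i\,\xi^{2j}\big|_{\xi=\xi_a}, \tag{8}$$

where the operators $\mathcal R_{j,(a,i)}$ are small.

Choose a closed arc $I$ around $b$ on which $|\ell_a|>1/2$ for all $a\in W$ and the numbers $\xi_a^2$ are distinct and nonzero. The square matrix $B$ is invertible on $I$. Indeed, a relation among its rows would give a nonzero polynomial of degree at most $k$ vanishing to order $m_a$ at each $\xi_a^2$.

Next, $\Phi_0(\sigma+t,\sigma-t)=(\cos^2(\sigma-b)-\sin^2t)^d$. So $(2d)^{-2j}\Phi_0^{[2j]}$ is a combination, with bounded coefficients, of the functions $\cos^{2d-2l}(\sigma-b)$ with $l\le j$. Multiply it by a fixed smooth cutoff that is supported in $I$ and equals $1$ near $b$. Call the result $v_j$. The cutoff changes the function by $O(e^{-cd})$. Moreover $v_j$ is admissible, because the derivatives of $\cos^{2n}$ are bounded by the absolute moments of a sum of $2n$ independent random signs.

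A small operator maps an admissible function to $d^{-1/2}$ times an admissible function. Therefore the vector

$$w=\sum_{l=0}^{2M-1}(-B^{-1}\mathcal R)^lB^{-1}v$$

has admissible entries $w_{a,i}$ and satisfies $(B+\mathcal R)w=v+O(d^{-M})$.

Use Lemma 5 with $J=2k$ to approximate each $w_{a,i}$ by some $\ell_a^{d-i}h$. Let $\Phi\in\mathcal N_W$ be the sum of the corresponding $\Phi_{a,i}$. Formula (8) describes $\Phi_{a,i}^{[2j]}$ where $|\ell_a|\ge1/3$, and bounds it there by $d^C$. Elsewhere it is $O(e^{-cd})$ by Lemma 2, since it is divisible by $\ell_a^{d-i-2j}$. Altogether,

$$\|(\Phi_0-\Phi)^{[2j]}\|=O(d^{2k-M})\qquad(0\le j\le k).$$

Lemma 6 now gives $P(b)=\Lambda(\Phi_0-\Phi)=O(d^{C-M})\|P\|$, where the exponent $C$ depends only on $k$. As $M$ is arbitrary, the proposition follows. ∎

### 4.2 The upper bound

Put $k=\bar\nu$ and $d=N+s$. The plan is to build a Gram matrix that accounts, in each direction, only for the nearby zeros. We then show that the distant zeros can be restored by an exponentially small correction.

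By compactness and the definition of $\bar\nu$, there are finitely many closed arcs $I_\alpha$ whose interiors cover $\mathbb P$, and splittings $Z=A_\alpha\sqcup F_\alpha$, such that

$$|A_\alpha|\le k,\qquad \ell_a\ne0\text{ on }I_\alpha\ \ (a\in A_\alpha),\qquad |\ell_a|<\tfrac12\text{ on }I_\alpha\ \ (a\in F_\alpha).$$

For $\Phi\in V_d\otimes V_d$, write $\Phi_\alpha=(D_{A_\alpha}\otimes D_{A_\alpha})\Phi$.

**Lemma 7.** If $\Phi\in\mathcal N_Z$, then $\|\Phi_\alpha\|_{0,I_\alpha}\le e^{-cd}\|\Phi\|_{2k}$ for every $\alpha$.

*Proof.* The operator $D_{F_\alpha}\otimes D_{F_\alpha}$ kills $\Phi_\alpha$. Lemma 4 and (5) give

$$\|\Phi_\alpha\|_{2r,I_\alpha}\le e^{-cd}\|\Phi\|_{2r}. \tag{9}$$

It remains to replace $2r$ by $2k$ on the right. Let $2k<j\le2r$. Substitute $\partial_\theta=\frac12(\partial_\sigma+\partial_t)$ and $\partial_\phi=\frac12(\partial_\sigma-\partial_t)$ in (2). This gives

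$$\Phi_\alpha^{[j-2|A_\alpha|]}=\gamma_d\prod_{a\in A_\alpha}\ell_a^2\cdot\Phi^{[j]}+\cdots,\qquad|\gamma_d|\ge(2d)^{-2k}.$$

The omitted terms are derivatives of bounded order of $\Phi^{[0]},\dots,\Phi^{[j-1]}$, with bounded coefficients. The product of the $\ell_a^2$ is bounded below on $I_\alpha$, and these arcs cover $\mathbb P$. So (1) and (9) give

$$\|\Phi\|_j\le d^C\big(\|\Phi\|_{j-1}+e^{-cd}\|\Phi\|_{2r}\big).$$

Chain these inequalities and absorb the exponentially small term. We get $\|\Phi\|_{2r}\le d^C\|\Phi\|_{2k}$, which we insert in (9). ∎

**Proposition 2.** For large $N$, the form $|x|^{2N}p$ has a psd Gram matrix $Q$ with $\mathcal T^{k+1}Q=0$.

*Proof.* *Step 1: an approximate solution.* Put $n=d-r$. Following Reznick [13], define $S:V_{2n}\to V_{2n}$ by

$$S\psi(x)=\int_{\mathbb P}\psi\,\ell_x^{2n}\,d\theta.$$

This map multiplies $e^{2ij\theta}$ by $\pi4^{-n}\binom{2n}{n+j}$, so it is invertible. Define $\psi_0$ by $S\psi_0=\pi4^{-n}\binom{2n}{n}|x|^{2N}p_+$. Then $\psi_0$ is a trigonometric polynomial of bounded degree, and it tends to $p_+$ as $N\to\infty$.

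Choose closed arcs $I_\alpha'\subset\operatorname{int}I_\alpha$ that still cover $\mathbb P$. Choose smooth functions $\eta_\alpha\ge0$ supported in $I_\alpha$ and positive on $I'_\alpha$. Put $M=4r+3$ and

$$\chi_\alpha=\eta_\alpha^{2M}\Big/\sum_\beta\eta_\beta^{2M}.$$

By (2), the map $D_{F_\alpha}^2:V_{2d-2|A_\alpha|}\to V_{2n}$ is given by a differential operator $L_\alpha$ on $\mathbb P$ of order at most $2r$. Both $L_\alpha$ and its formal adjoint $L_\alpha^*$ equal $g_{F_\alpha}^2$ plus a small operator. For $\psi\in V_{2n}$ define the symmetric functional

$$\Lambda_\psi(\Phi)=\sum_\alpha\int_{\mathbb P}L_\alpha^*(\chi_\alpha\psi)\;\Phi_\alpha^{[0]}\,d\theta .$$

Integration by parts and (3) show that $\Lambda_\psi$ represents $g_Z^2S\psi$. By (1), (5) and Lemma 7,

$$|\Lambda_\psi(\Phi)|\le d^C\|\psi\|\,\|\Phi\|_{2k}\ \ \text{for all }\Phi,\qquad|\Lambda_\psi(\Phi)|\le e^{-cd}\|\psi\|\,\|\Phi\|_{2k}\ \ \text{for }\Phi\in\mathcal N_Z.$$

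*Step 2: an exact solution.* By the Hahn–Banach theorem, there is a functional $\Gamma_\psi$ that agrees with $\Lambda_\psi$ on $\mathcal N_Z$ and satisfies

$$|\Gamma_\psi(\Phi)|\le e^{-cd}\|\psi\|\,\|\Phi\|_{2k}\quad\text{for all }\Phi. \tag{10}$$

We may take $\Gamma_\psi$ symmetric, since transposition preserves $\mathcal N_Z$ and the seminorm. Lemma 1, applied to $\Lambda_\psi-\Gamma_\psi$, shows that $\Gamma_\psi$ represents $g_Z^2S\psi^\sharp$ for some $\psi^\sharp\in V_{2n}$. Checking on $h=\ell_x^{2d}$, we find

$$\Gamma_\psi(G[h])=\int_{\mathbb P}\psi^\sharp\,D_Z^2h\,d\theta\qquad(h\in V_{2d}).$$

By (4), choose $h$ with $D_Z^2h=\psi^\sharp$ and $\|h\|\le d^C\|\psi^\sharp\|$. Then (6) and (10) give $\int(\psi^\sharp)^2\le e^{-cd}\|\psi\|\,\|\psi^\sharp\|$. By (1), it follows that $\|\psi^\sharp\|\le e^{-cd}\|\psi\|$.

Now put $\psi_{j+1}=\psi_j^\sharp$ and

$$\Lambda=\sum_{j\ge0}\big(\Lambda_{\psi_j}-\Gamma_{\psi_j}\big).$$

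The series converges geometrically. Its sum vanishes on $\mathcal N_Z$, and it is supported on the first $k+1$ components by Lemma 1. By telescoping, $\Lambda$ represents $g_Z^2S\psi_0$, which is a positive multiple of $|x|^{2N}p$. Moreover,

$$|\Lambda(\Phi)-\Lambda_{\psi_0}(\Phi)|\le e^{-cd}\|\Phi\|_{2k}. \tag{11}$$

*Step 3: positivity.* For $l\le2r$ we have $|(\chi_\alpha\psi_0)^{(l)}|\le C\eta_\alpha^{2M-l}$. So the small part of $L_\alpha^*$, applied to $\chi_\alpha\psi_0$, is $O(d^{-1/2}\eta_\alpha^{2M})$ where $\eta_\alpha\ge d^{-1/2}$, and $O(d^{-M})$ elsewhere. Since $g_{F_\alpha}^2\psi_0\ge c$ on $I_\alpha$,

$$L_\alpha^*(\chi_\alpha\psi_0)\ge c\,\eta_\alpha^{2M}-Cd^{-M}.$$

For $f\in V_d$, we have $\|D_{A_\alpha}f\|\le C\|f\|$ and $\|f\otimes f\|_{2k}\le d^C\|f\|^2$ by (1). Together with (11), this yields

$$\Lambda(f\otimes f)\ge c\sum_\alpha\int_{I_\alpha'}(D_{A_\alpha}f)^2-Cd^{-M}\|f\|^2. \tag{12}$$

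Because $\Lambda$ vanishes on $\mathcal N_Z$, the left side depends only on $D_Zf$. By (4) we may therefore assume that $\|f\|\le d^r\|D_Zf\|$. The local inequalities in (1), applied with (2) to $D_Zf=D_{F_\alpha}D_{A_\alpha}f$, give

$$\|D_Zf\|_{I'_\alpha}^2\le Cd^{2r+2}\int_{I_\alpha'}(D_{A_\alpha}f)^2.$$

The arcs $I'_\alpha$ cover $\mathbb P$, so the right side of (12) is at least $(cd^{-4r-2}-Cd^{-4r-3})\|f\|^2$. This is nonnegative for large $d$. ∎

*Proof of Theorem 1.* The upper bound is Proposition 2. The lower bound is trivial if $\nu=0$. Otherwise choose $W\subseteq Z$ of size $\nu$ at distance less than $\pi/3$ from some point. All but finitely many nearby points $b$ satisfy $p(b)>0$ and the hypothesis of Proposition 1, with $k=\nu-1$. Fix such a point. If $\kappa(|x|^{2N}p)\le\nu$, that proposition gives $p(b)\le Cd^{-1}\|p\|$, which fails for large $N$.

Finally, the endpoints of a closed arc of length $2\pi/3$ are at distance $\pi/3$ in $\mathbb P$. If they are not both zeros, a slight rotation of the arc moves all its zeros into its interior. So $\nu=\bar\nu$ when no two zeros are at that distance. ∎

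**Example 1.** Let $p_t=x_1^2x_2^2(x_2^2-tx_1^2)^2$ with $t>0$. Its zeros are $0$, $\pi/2$ and $\pm\arctan\sqrt t$. All four gaps between them are shorter than $\pi/3$ exactly when $1/3<t<3$. For fixed $t$ and large $N$, Theorem 1 gives

$$\kappa(|x|^{2N}p_t)=\begin{cases}4,&1/3<t<3,\\ 5,&t<1/3\ \text{ or }\ t>3.\end{cases}$$

**Remark 1.** Theorem 1 and Corollary 1 of [4] print the number of components as $\lceil s/2\rceil+1$. The argument there (Lemma 3 of [4]) proves $s+1$, and our Corollary 1 shows that $s+1$ cannot be lowered in general.

For a direct check, take $x_1^4|x|^4=\sum f_i^2$, where $s=2$. Each $f_i$ is divisible by $x_1^2$. Its fourth transvectant with itself is then a fixed nonzero multiple of $c_i^2$, where $c_i$ is its coefficient of $x_1^2x_2^2$. Since $\sum c_i^2=1$, three components are needed.

**Remark 2.** No sum of the product certificates of [4] improves on $r+1$ for large $N$. Suppose that $k<r$ and that $|x|^{2N}p$ is a sum of terms $\ell^{2d-2k}q$, with $\ell$ linear and $q\ge0$. Each term is divisible by $g_Z^2$, so $\ell$ divides $g_Z$. Collecting terms, we may write $p=\sum_a\sin^{2d-2k}(\theta-a)\,q_a$ on the circle, where $a$ runs over the distinct zeros.

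Each of these terms lies between $0$ and $\|p\|$. Apply Lorentz's theorem as in Lemma 2, with $\vartheta$ close to $1$. It shows that each term tends to zero wherever $|\sin(\theta-a)|<1$, which contradicts $p\ne0$. So when $\bar\nu<r$, the certificates of Proposition 2 are not sums of products of that kind.

## 5 Conclusion

For a binary form with fixed harmonic content and large degree, the number of $SL(2)$ components needed in a psd Gram matrix is governed by how its real zeros crowd into arcs of $120^\circ$. Our bounds can differ when two zeros are exactly $60^\circ$ apart. For instance, we do not decide whether $(\operatorname{Re}(x_1+ix_2)^3)^2$ leads to three components or four. We have also not estimated how large $N$ must be. In more variables, Lemma 2 persists along great circles, but the points far from a given direction need not be close to each other, so Lemma 4 would require a new argument.
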